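# Policy Oscillation Is Necessary: The Price of Monotonic Improvement in Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy iteration methods remove the oscillations of approximate policy iteration, but their optimality guarantees assume samples that already cover the state space. We determine what monotonic improvement costs when the agent must explore. Scale values to $[0,1]$, and require that no state lose more than $\beta$ between any policy and a later one. We prove that the worst-case number of episodes needed to find an $\varepsilon$-optimal policy is $e^{(1-\varepsilon)/\beta}$, up to polynomial factors. The lower bound holds in tabular problems, for policies with arbitrary memory. The upper bound holds in linear MDPs, needs no coverage assumption or simulator, and uses policies with one bit of memory. With stationary policies, the cost becomes exponential in the number of states. Finally, under exact state aggregation, any prescribed sequence of rises and falls in performance can be forced on every sample-efficient learner that uses stationary policies. This happens on problems that greedy approximate policy iteration solves efficiently.

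**Keywords:** Reinforcement Learning, Approximate Policy Iteration, Policy Oscillation, Safe Exploration, Sample Complexity

## 1. Introduction

Policy iteration (Howard, 1960) solves a Markov Decision Process (MDP) through a sequence of policies, each at least as good as the previous one in every state. This property is lost when values are estimated from samples or represented by features. The performance of Approximate Policy Iteration (API) can rise and fall repeatedly (Bertsekas, 2011; Wagner, 2011), which is a serious concern when the intermediate policies control a real system.

One research line treats this oscillation as a defect of the greedy update. Conservative Policy Iteration (Kakade and Langford, 2002), Safe Policy Iteration (SPI; Pirotta et al., 2013; Metelli et al., 2021) and trust-region methods (Schulman et al., 2015) replace that update with one that maximizes a lower bound on the improvement. They offer two kinds of guarantee. A single mixing coefficient protects the *performance*, that is, the value averaged over initial states. The per-state coefficients of SPI protect the *value of every state*.

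These methods do not explore. The convergence analysis of Metelli et al. (2021) assumes that every policy visits every state, and their per-state algorithms start rollouts from every state–action pair. They suggest aggregation as the route to large problems. Later work handles features with a simulator (Weisz et al., 2022), or makes value estimates monotone instead of true values (Eshwar et al., 2025).

Another research line explores while protecting only the performance. The constraint can be cumulative (Garcelon et al., 2020) or hold in every episode, in tabular problems (Li et al., 2023) and in linear ones (Kitamura et al., 2025). Its cost is polynomial in the inverse of the tolerance. Such a constraint permits large losses on rarely reached states. Constraints that must hold after every history have been studied when the model is known (Zhang et al., 2022).

This leaves open whether oscillation can be avoided by an agent that has to collect its own data. We show that it cannot, and we determine how much of it is needed. Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Our contributions are:

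1. an algorithm that keeps the loss of every state below $\beta$ and finds an $\varepsilon$-optimal policy of a $d$-dimensional linear MDP in $\mathrm{poly}(d,H,1/\varepsilon,1/\beta)\,e^{(1-\varepsilon)/\beta}$ episodes (Theorem 5);
2. a lower bound with the same exponent, which shows that the least oscillation compatible with $n$ episodes is asymptotically $(1-\varepsilon)/\ln n$ (Theorem 7 and Corollary 8);
3. a proof that stationary policies need exponentially many episodes in the number of states, even for a fixed tolerance (Theorem 9);
4. a proof that, with aggregated states and stationary policies, the performance itself can be forced to pass through any prescribed sequence of levels (Theorem 10).

To our knowledge, the first is the only guarantee of statewise monotonicity, up to a tolerance, with global optimality and neither coverage nor a simulator.

Several ingredients are borrowed. Known states come from Kearns and Singh (2002). Switching actions only where the gain is certified comes from Metelli et al. (2021) and Weisz et al. (2022). Wagener et al. (2021) hand control to a backup policy when an advantage crosses a threshold. We randomize this handover, which keeps the horizon out of the exponent. Hiding latent states behind random names is a standard device in lower bounds (e.g., Krishnamurthy et al., 2025).

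Section 2 fixes the setting. Section 3 derives two bounds for exploratory policies, and Section 4 builds the algorithm on them. Sections 5 and 6 contain the lower bounds.

## 2. Preliminaries

**Markov Decision Processes.** An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition kernel $P$, rewards $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. All returns are multiplied by $1-\gamma$, so values lie in $[0,1]$. For a stationary policy $\pi$ with value function $v^\pi$, let
$$q^\pi=(1-\gamma)R+\gamma Pv^\pi,\qquad A^\pi=q^\pi-v^\pi .$$
The performance $J^\pi$ of any policy is its expected return from $\mu$. Stars denote optimal values, and $\pi$ is $\varepsilon$-optimal if $J^\pi\ge J^*-\varepsilon$.

**Learners.** A learner is given $\mathcal S,\mathcal A,\gamma,\mu$ and a stationary initial policy $\pi_0$. In episode $k=1,\dots,n$, it chooses a policy $\pi_k$ and runs it from $\mu$ for finitely many steps, observing states and rewards. It then outputs $\pi_{n+1}$. Policies may be randomized and, unless stated otherwise, may depend on the history of the episode.

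**Monotonicity.** Consider a history that ends in $s$ and has positive probability under a policy, from some starting state. The expected return from then on is a *continuation value* of the policy at $s$. A stationary policy has only one, namely $v^\pi(s)$.

The sequence $\pi_0,\dots,\pi_{n+1}$ is *$\beta$-monotone* if, for all $j<k$ and all $s$, no continuation value of $\pi_j$ at $s$ exceeds one of $\pi_k$ at $s$ by more than $\beta$. For stationary policies this reads $v^{\pi_k}\ge v^{\pi_j}-\beta$. Exact policy iteration is $0$-monotone.

A learner is *$(\beta,\varepsilon,\delta)$-successful* on an MDP if, with probability at least $1-\delta$, its sequence is $\beta$-monotone and its output is $\varepsilon$-optimal.

**Linear MDPs.** In Section 4, the learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. We assume that $R$, and $Pf$ for every $f:\mathcal S\to[0,1]$, have the form $\phi^\top\theta$ with $\|\theta\|_2\le\sqrt d$ (Jin et al., 2020). Every MDP satisfies this with indicator features and $d=|\mathcal S||\mathcal A|$. The notation $\tilde O$ hides polylogarithmic factors in $d,H,1/\varepsilon,1/\beta,1/\delta$.

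## 3. Bounds on Policy Loss and Exploration

This section introduces the policies used for exploration. We bound how much they lose and how often they reach new states.

Fix $b,\tau\in(0,1)$. Put $\xi=(1-\gamma)\tau$ and $T=\lceil H\ln(4/\xi)\rceil$, so that $\gamma^T\le\xi/4$. Let $\pi$ be a stationary *base* policy, $\bar\pi$ a deterministic *target* policy, and $\mathcal K$ a set of states. Let $c\ge0$ be a cost function satisfying
$$|c(s,a)+A^\pi(s,a)|\le5\xi\qquad\text{for all }s\in\mathcal K,\ a\in\mathcal A. \tag{1}$$
Thus $c$ estimates the disadvantage of an action, and no action is noticeably better than $\pi$ in $\mathcal K$.

The *trial policy* has two modes. It starts *active*, and once *passive* it follows $\pi$ forever. While active, it behaves as follows.

- At $s\in\mathcal K$, it plays $\bar\pi(s)$ and stays active with probability
$$\alpha(s)=\frac{b}{b+c(s,\bar\pi(s))}.$$
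Otherwise it becomes passive at once.
- At $s\notin\mathcal K$, with probability at most $\tau$ it plays one prescribed action, called a *probe*, and then becomes passive. Otherwise it becomes passive at once.

**Lemma 1.** *Every continuation value of the trial policy at $s$ lies in $[v^\pi(s)-b-5\tau,\ v^\pi(s)+5\tau]$.*

**Proof** Let $\ell$ be $v^\pi$ minus the value of the active mode. Outside $\mathcal K$ we have $|\ell|\le\tau$. On $\mathcal K$, with $a=\bar\pi(s)$,
$$\ell(s)=\alpha(s)\big[-A^\pi(s,a)+\gamma P\ell(s,a)\big].$$
This equation defines a contraction. Applied to a function with values in $[-5\tau,b+5\tau]$, its right side is at most
$$\alpha(s)\,(c(s,a)+b)+5\xi+5\gamma\tau=b+5\tau,$$
and at least $-5\xi-5\gamma\tau=-5\tau$. Hence the fixed point takes values in that interval. Every continuation value is a convex combination of the values of the two modes. ∎

We choose the target optimistically: leaving $\mathcal K$ is worth $1$, and each step inside it costs $c$. Suppose that $g:\mathcal S\to[0,1]$ equals $1$ outside $\mathcal K$ and that, for $s\in\mathcal K$,
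$$\max_a\,(\gamma Pg-c)(s,a)-3\xi\ \le\ g(s)\ \le\ (\gamma Pg-c)(s,\bar\pi(s))+3\xi. \tag{2}$$

**Lemma 2.** *Assume (1) and (2).*

*(i) We have $J^*-J^\pi\le\mu^\top g+8\tau$.*

*(ii) Let $\mathcal I\subseteq\mathcal S\setminus\mathcal K$ satisfy $\mu(\mathcal I)\le3\xi$, and $P(\mathcal I|s,a)\le3\xi$ for all $s\in\mathcal K$ and all $a$. Suppose that $G=\mu^\top g-7\tau$ is positive. Then the trial policy arrives outside $\mathcal K\cup\mathcal I$, still active and before time $T$, with probability at least $G\,e^{-(1-G)/b}$.*

**Proof** (i) The function $D=v^*-v^\pi$ satisfies $D(s)=\max_a(A^\pi+\gamma PD)(s,a)$. Let $x=\max_s(D-g)_+(s)$. Outside $\mathcal K$ we have $D\le1=g$. On $\mathcal K$, conditions (1) and (2) give $D\le g+8\xi+\gamma x$. Therefore $x\le8\tau$.

(ii) Run $\bar\pi$ from $\mu$. Let $\rho$ be the first time outside $\mathcal K$, and let $c_t$ be the cost at time $t$. Let $N$ be an independent variable with $\Pr(N\ge t)=\gamma^t$, and put $X=\sum_{t<\rho,\ t\le N}c_t$. Iterating the right inequality in (2) gives
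$$\mu^\top g\le\Pr(\rho\le N)-\mathbb EX+3\tau .$$

Let $E=\{\rho\le N,\ \rho<T,\ s_\rho\notin\mathcal I\}$ and $h=\Pr(E)$. We have
$$\Pr(T\le\rho\le N)\le\gamma^T\le\tau,\qquad \Pr(\rho\le N,\ s_\rho\in\mathcal I)\le3\xi\sum_{t\ge0}\gamma^t=3\tau .$$
It follows that $h-\mathbb EX\ge G$. In particular $h\ge G$, and
$$\mathbb E[X\mid E]\le \frac{\mathbb EX}{h}\le1-\frac Gh\le1-G .$$

Couple the trial policy with this run for as long as it is active. Given a run in $E$, it is still active at time $\rho$ with probability $\prod_{t<\rho}(1+c_t/b)^{-1}\ge e^{-X/b}$. By Jensen's inequality,
$$\mathbb E\big[\mathbf 1_Ee^{-X/b}\big]\ge h\,e^{-\mathbb E[X|E]/b}\ge G\,e^{-(1-G)/b}.\qquad∎$$

## 4. Safe Policy Iteration with Exploration

Lemma 2 says that either the base policy is nearly optimal or the trial policy has a chance of reaching a new state. We now turn this alternative into an algorithm. Set
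$$\tau=\varepsilon\beta^2/100,\qquad b=\beta-10\tau .$$

The algorithm works in *phases*, during which the base policy $\pi$ is fixed. For each probe of the current phase, it stores the feature vector $\phi_i$, the next state $s_i'$ and the $T$-step return $y_i$. With $\Lambda=I+\sum_i\phi_i\phi_i^\top$, the ridge estimates are
$$\tilde q=\phi^\top\Lambda^{-1}\sum_i\phi_iy_i,\qquad \hat Pf=\phi^\top\Lambda^{-1}\sum_i\phi_if(s_i').$$

Parameters are rounded to finite sets, so that a union bound applies. Let $\Theta$ be a $\xi/4$-net of the ball of radius $\sqrt d$. Let $\mathcal W$ be a $\lambda$-net, in operator norm, of the $d\times d$ matrices of norm at most $1$. Both nets have minimum size, and $\lambda\in(0,1)$ is fixed in Lemma 3.

---

**Algorithm 1** Exploring SPI. Start with $\pi=\pi_0$ and no probes, and repeat the following steps.

1. **Evaluate.** Round $\Lambda^{-1}$ to $W\in\mathcal W$. Call $s$ *known* if $\phi(s,a)^\top W\phi(s,a)\le2\lambda$ for all $a$. Let $\hat q=\phi^\top\vartheta$, where $\vartheta\in\Theta$ minimizes the largest distance to $\tilde q$ over known states and all actions. Put
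$$\hat A(s,a)=\hat q(s,a)-\sum_{a'}\pi(a'|s)\hat q(s,a'),\qquad c=\max\{0,-\hat A\}.$$
Let $\mathcal I$ be the set of known states with $\max_a\hat A(s,a)>3\xi$, and $\mathcal K$ the set of the other known states.

2. **Improve.** Test whether $\mu(\mathcal I)>2\xi$, or $\hat P\mathbf 1_{\mathcal I}>2\xi$ somewhere on $\mathcal K\times\mathcal A$. If so, make $\pi$ greedy for $\hat A$ on $\mathcal I$, discard all probes, and begin a new phase at Step 1.

3. **Choose the target.** For $\theta\in\Theta$, let $g_\theta=1$ outside $\mathcal K$. On $\mathcal K$, let $g_\theta$ be $\max_a(\gamma\phi^\top\theta-c)$, clipped to $[0,1]$. Choose $\theta$ to minimize $\max_{\mathcal K\times\mathcal A}|\phi^\top\theta-\hat Pg_\theta|$. Put $g=g_\theta$, and let $\bar\pi$ be greedy for $\gamma\phi^\top\theta-c$.

4. **Stop** and output $\pi$ if $\mu^\top g\le\varepsilon-8\tau$.

5. **Explore.** Run the trial policy for $2T$ steps. It probes only at states that are not known, with probability $\tau$, using an action that maximizes $\phi^\top W\phi$. Store the probe if it occurs before time $T$.

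---

Let $\Phi=\lfloor(d+1)/\xi^2\rfloor+1$. The next lemma is a standard concentration argument, proved in Appendix A.

**Lemma 3.** *There is a choice of $\lambda$ with $1/\lambda=\tilde O(d^2/\xi^2)$ for which every phase stores at most $B=\tilde O(d^3/\xi^2)$ probes. Moreover, with probability at least $1-\delta/2$, the following bounds hold at all known states throughout the first $\Phi$ phases:*
$$|\hat q-q^\pi|\le\xi,\qquad|\hat Pf-Pf|\le\xi/4\quad\text{for }f=\mathbf 1_{\mathcal I}\text{ and all }f=g_\theta . \tag{3}$$

We next bound the number of phases independently of the number of states.

**Lemma 4.** *On the event of Lemma 3, the values of the base policies are nondecreasing in every state, and there are at most $\Phi$ phases.*

**Proof** By (3), $|\hat A-A^\pi|\le2\xi$ at known states. So each action adopted in Step 2 has advantage greater than $\xi$, and the policy improvement identity gives $v^{\pi'}-v^\pi\ge\xi\mathbf 1_{\mathcal I}$ for the new base policy $\pi'$.

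Let $f_j=P(v^{\pi'}-v^\pi)$ for the $j$-th improvement. The test in Step 2 and (3) imply that either $J$ increases by more than $\xi^2$ or $\|f_j\|_\infty>\xi^2$. The first case occurs at most $1/\xi^2$ times.

For the second, we use a form of the total sensitivity bound (Langberg and Schulman, 2010). The $f_j$ are nonnegative, sum to at most $1$, and lie in a space of dimension $d$. Let the pair $z_j$ maximize $f_j$. The matrix $(f_j(z_i))_{i,j}$ is substochastic and has rank at most $d$. It therefore has at most $d$ nonzero eigenvalues, each of modulus at most $1$. Its trace is $\sum_j\|f_j\|_\infty$, so this sum is at most $d$.

Altogether there are at most $(d+1)/\xi^2<\Phi$ improvements. ∎

**Theorem 5 (Upper Bound).** *Let $\beta,\varepsilon,\delta\in(0,1)$. On every linear MDP and from every $\pi_0$, Algorithm 1 is $(\beta,\varepsilon,\delta)$-successful within*
$$n=\tilde O\!\left(\frac{d^4H^4}{\varepsilon^6\beta^{10}}\right)e^{(1-\varepsilon)/\beta}$$
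*episodes. On the same event, its output is stationary and at least as good as $\pi_0$ in every state.*

**Proof** Suppose that (3) holds. We first verify the hypotheses of Section 3. On $\mathcal K$ we have $c+\hat A\in[0,3\xi]$, which gives (1).

To prove (2), note that $\hat A$ averages to zero under $\pi$, so every state of $\mathcal K$ has an action of zero cost. Hence there is a function $g^\circ:\mathcal S\to[0,1]$ that equals $1$ outside $\mathcal K$ and solves $g^\circ=\max_a(\gamma Pg^\circ-c)$ on $\mathcal K$. Some $\theta^\circ\in\Theta$ satisfies $|\phi^\top\theta^\circ-Pg^\circ|\le\xi/4$. Then $|g_{\theta^\circ}-g^\circ|\le\xi/4$, so the objective of Step 3 is at most $3\xi/4$ at $\theta^\circ$.

The chosen $\theta$ therefore satisfies $|\phi^\top\theta-Pg|\le\xi$ on $\mathcal K\times\mathcal A$. Since $\max_a(\gamma Pg-c)$ lies in $[0,1]$, the function $g$ is within $\xi$ of it on $\mathcal K$. The target $\bar\pi$ attains that maximum to within $2\xi$. This proves (2).

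*Monotonicity.* By Lemma 1, each trial policy is at most $5\tau$ above its base policy and at most $b+5\tau$ below it. By Lemma 4, the base policies improve in every state. The whole sequence is therefore monotone with tolerance $b+10\tau=\beta$.

*Optimality.* If the algorithm stops, Lemma 2(i) shows that its output is $\varepsilon$-optimal.

*Number of episodes.* Whenever Step 5 is reached, the test in Step 2 has failed, so $\mathcal I$ satisfies the hypotheses of Lemma 2(ii). Also $G\ge\varepsilon-15\tau\ge0.85\,\varepsilon$. Since $b\ge0.9\beta$,
$$\frac{1-G}{b}\le\frac{1-\varepsilon}{\beta}+\frac{25\tau}{b\beta}\le\frac{1-\varepsilon}{\beta}+0.3 .$$
Thus the episode stores a probe with conditional probability at least $\kappa=\frac12\tau\varepsilon\,e^{-(1-\varepsilon)/\beta}$.

Take $n=\lceil8(\Phi B+\ln(2/\delta))/\kappa\rceil$. Let $Z_k=1$ if episode $k$ stores a probe, or if before that episode the algorithm has stopped or (3) has failed. Let $Z_k=0$ otherwise. Each $Z_k$ has conditional mean at least $\kappa$. By the Chernoff bound, $\sum_{k\le n}Z_k>\Phi B$ with probability at least $1-\delta/2$.

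On the event of Lemma 3, at most $\Phi B$ probes are ever stored, so the algorithm must have stopped. Substituting $\Phi$, $B$ and $\tau$ gives the stated bound. ∎

**Remark 1 (Computation).** Searching the nets takes time exponential in $d$. In the tabular case they are unnecessary. A union bound over the $2^{|\mathcal S|}$ indicator functions makes $\hat Pf$ accurate for all $f:\mathcal S\to[0,1]$. Moreover, $\hat P$ is substochastic, so value iteration finds a pair satisfying (2) in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$ and $\ln(1/\xi)$.

## 5. Lower Bounds for Statewise Monotonicity

This section shows that the exponent in Theorem 5 is optimal and that the bit of memory cannot be removed. Both results use two MDPs that a cautious learner cannot tell apart.

**Lemma 6.** *Let $\mathcal M_0$ and $\mathcal M_1$ differ only in the transition of one state–action pair. Let $h(\pi)$ be the probability that $\pi$, started from $\mu$, ever plays that pair. Suppose that every policy available to the learner satisfies:*

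*(a) if its continuation values in $\mathcal M_0$ are at least $v^{\pi_0}-\beta$, then $h(\pi)\le p$;*

*(b) if $h(\pi)\le p$, then it is not $\varepsilon$-optimal in $\mathcal M_1$.*

*If the learner is $(\beta,\varepsilon,1/4)$-successful on both MDPs, then $n\ge1/(2p)$.*

**Proof** The quantity $h(\pi)$ is the same in both MDPs. Let $E$ be the event that $h(\pi_k)\le p$ for $1\le k\le n+1$ and that no episode plays the pair. This event has the same probability in both MDPs. By (a) and a union bound, its probability in $\mathcal M_0$ is at least $3/4-np$. By (b), its probability in $\mathcal M_1$ is at most $1/4$. ∎

Both constructions contain an absorbing *good* state with reward $1$ and an absorbing *bad* state with reward $0$. The special pair leads to the bad state in $\mathcal M_0$ and to the good state in $\mathcal M_1$.

### 5.1 Policies with Arbitrary Memory

**Theorem 7 (Lower Bound).** *Let $\varepsilon\le1/2$, $\beta\le1/16$ and $H\ge2/\beta^3$. There are an initial policy and two MDPs, with two actions and at most $2/\beta^2$ states, such that every learner that is $(\beta,\varepsilon,1/4)$-successful on both needs*
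$$n\ge\tfrac12e^{-5}\,e^{(1-\varepsilon)/\beta}.$$

**Proof** Put $k=\lceil1/\beta\rceil$, $D=1-\varepsilon-3\beta$ and $m=\lfloor kD/\beta\rfloor$. Then $k\le m\le2/\beta^2-2$. Define $u_i=(m-i)\beta/k$ for $0\le i\le m$.

The agent starts in state $0$ of a corridor $0,\dots,m-1$, and has two actions.

- *Exit* in state $i$ pays $u_i$. It leads to the good state with probability $u_i$ and to the bad state otherwise, so its value is $u_i$.
- *Forward* pays $0$ and moves one step along the corridor. In state $m-1$, it is the special pair.

The policy $\pi_0$ always exits.

Fix any policy. Let $I\in\{0,\dots,m\}$ be the number of forward steps it takes in the corridor. Put $p_i=\Pr(I\ge i)$ and $t_i=\sum_{j=i}^mp_j$. In $\mathcal M_0$, its continuation value after $i$ forward steps is at most
$$\mathbb E[u_I\mid I\ge i]=u_i-\frac\beta k\,\mathbb E[I-i\mid I\ge i].$$

Under the hypothesis in Lemma 6(a), it follows that $t_{i+1}\le kp_i$ for every $i<m$. This also holds when $p_i=0$. Hence $t_1\le k$ and $t_i=p_i+t_{i+1}\ge(1+1/k)\,t_{i+1}$. Since $t_{m-k+1}\ge kp_m$, we obtain
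$$p_m\le(1+1/k)^{-(m-k)}\le e^{-(m-k)/(k+1)}\le e^{2-D/\beta}=e^{5-(1-\varepsilon)/\beta}=:p .$$
The third inequality uses $m\ge kD/\beta-1$ and $D\le\beta(k+1)$. As $h(\pi)=p_m$, condition (a) holds.

Our range of parameters gives $p\le e^{5-1/(2\beta)}\le\beta$. In $\mathcal M_1$ we have $J^*\ge\gamma^m\ge1-\beta$. A policy with $h(\pi)\le p$ has performance at most $u_0+p\le1-\varepsilon-2\beta$. This proves (b), and Lemma 6 applies. ∎

**Corollary 8 (Least Oscillation).** *Fix $\varepsilon\in(0,1/2]$. Consider all MDPs with two actions, at most $\ln^3n$ states and $H=\ln^4n$. Let $\beta_n$ be the infimum of the tolerances for which a learner with $n$ episodes is $(\beta,\varepsilon,1/4)$-successful on all of them, from every initial policy. Then*
$$\lim_{n\to\infty}\beta_n\ln n=1-\varepsilon .$$

**Proof** Take $\beta=(1-\varepsilon)/(x\ln n)$ with $x>0$ fixed. If $x<1$, Theorem 5 needs only $n^{x+o(1)}$ episodes. If $x>1$, Theorem 7 applies for large $n$ and requires $\Omega(n^x)$. Finally, success at one tolerance implies success at every larger one. ∎

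### 5.2 Stationary Policies

A stationary policy cannot remember that it has abandoned an attempt. This is already costly on a deterministic chain walk.

**Theorem 9.** *Let $m\ge3$, $H=4m$ and $\beta\le1/80$. There are an initial policy and two deterministic MDPs, with two actions and $m+3$ states, with the following property. Every learner that uses stationary policies and is $(\beta,1/8,1/4)$-successful on both needs $n\ge\frac12(40\beta)^{-m}$.*

**Proof** The agent starts in state $1$ of a chain $1,\dots,m$. Moving left pays $1/2$, and moving right pays $0$. To the left of the chain is an absorbing state $0$ with reward $1/2$. Moving right in state $m$ is the special pair. The policy $\pi_0$ always moves left, so its value on the chain is $1/2$.

Let a stationary policy move right in state $i$ with odds $o_i\in[0,\infty]$, and put $\bar o=\frac1m\sum_io_i$. Start it in state $m$ of $\mathcal M_0$. Let $Z$ count the zero rewards in the first $3m$ steps. Since $\gamma^{3m}\ge(3/4)^3>2/5$, its loss relative to $\pi_0$ is at least
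$$\tfrac12(1-\gamma)\gamma^{3m}\,\mathbb EZ\ge\frac{\mathbb EZ}{20m}.$$

Draw in advance the successive actions to be used in each state. Let $Y_i$ be the number of right moves before the first left move in the list for state $i$, and put $Y=\sum_iY_i$. The $Y_i$ are independent geometric variables with means $o_i$.

If the walk reaches $0$ within $3m$ steps, it has moved left from every state, so $Z\ge Y$. Otherwise, it has made $3m-Z$ left moves and at most $Z$ right moves. Then $3m-Z\le Z+m$, so $Z\ge m$. In both cases,
$$Z/m\ge\min\{1,Y/m\}\ge1-(1-1/m)^Y .$$

If the loss is at most $\beta$, taking expectations gives
$$20\beta\ge1-\prod_i\Big(1+\frac{o_i}m\Big)^{-1}\ge\frac{\bar o}{1+\bar o},$$
and hence $\bar o\le40\beta$. If some $o_i$ is zero, then $h(\pi)=0$. Otherwise, the gambler's ruin formula and the arithmetic–geometric mean inequality give
$$h(\pi)=\Big(\sum_{j=0}^m\prod_{i\le j}o_i^{-1}\Big)^{-1}\le\prod_io_i\le(40\beta)^m=:p .$$

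Finally, $p\le1/8$. In $\mathcal M_1$, a policy with $h(\pi)\le p$ has performance at most $9/16$, whereas $J^*\ge\gamma^m\ge3/4$. Lemma 6 applies. ∎

## 6. Oscillation under State Aggregation

We now weaken the requirement and look only at the performance $J$. In large problems, states are grouped into regions. We consider the favorable case in which $q^*$ depends on a state only through its region. Dong et al. (2019) show, for finite horizons, that this suffices for efficient unconstrained learning.

Policies in this section are stationary, but they need not be constant on regions. The learner may also override one action in each episode, as is done when estimating action values.

By *greedy API* we mean the following procedure, started from a policy that plays one fixed action. It samples states from the discounted state distribution of the current policy, plays a uniformly random action, and then follows the policy. It averages the returns by region and action, and becomes greedy in each region that it has sampled.

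**Theorem 10 (Forced Oscillation).** *Let $y_1,\dots,y_K\in[0,1]$ and $\eta\in(0,1)$. Fix any finite bound on the episode length, and let*
$$1\le n\le\frac{\eta}{8K}\exp\Big(\frac{\eta^3H}{2304K^3}\Big).$$
*There is a distribution over MDPs with $\lceil36K^2/\eta^2\rceil$ actions, sharing a state space, an initial state and a known partition into $K+1$ regions, such that:*

*(i) in each MDP, $J^*=1$ and $q^*(s,a)$ depends on $s$ only through its region;*

*(ii) for every learner that uses stationary policies and $n$ episodes, the following holds with probability at least $1-\eta$: if $J^{\pi_{n+1}}>\max_ky_k+\eta$, then there are episodes $n_1<\dots<n_K\le n$ with*
$$|J^{\pi_{n_k}}-y_k|\le\eta\qquad\text{for }k=1,\dots,K;$$

*(iii) with probability at least $1-\eta$, greedy API reaches an optimal policy in at most $K$ iterations and $\mathrm{poly}(H,K,1/\eta)$ episodes.*

For example, take $(y_1,y_2)=(1/2,0)$ and a small constant $\eta$. A learner that improves beyond $1/2+\eta$ must then either use $e^{\Omega(H)}$ episodes or first let its performance fall to $\eta$. Alternating the two levels forces repeated oscillation.

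**Proof** Put
$$\Delta=\frac\eta{12K},\qquad L=\Big\lfloor\frac{\eta H}{4K}\Big\rfloor,\qquad t_k=4k\Delta,\qquad y_{K+1}=y_K .$$
The hypothesis on $n$ implies
$$L\ge\frac{\eta H}{8K}\ge\frac8\Delta,\qquad 2Ke^{-L\Delta^2/2}\le\frac\eta{4n}. \tag{4}$$

*Construction.* Number the regions $0,\dots,K$, and draw secret actions $a_1,\dots,a_K$ independently and uniformly. Every action pays $1$ in region $0$. In region $k\ge1$, action $a_k$ pays $1$ and the others pay $0$. Every state has an action paying $1$, so $v^*\equiv1$ and $q^*=(1-\gamma)R+\gamma$. This proves (i).

An episode begins with a sequence of tests. Test $k$ consists of $L$ steps in region $k$, and its score $f_k$ is the fraction of those steps on which $a_k$ is played. After test $k$, let $j\le k$ be the first index with the lowest score so far.

- If $f_j>t_k$, the test is *passed* and test $k+1$ begins. After passing test $K$, the agent stays in region $0$.
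- Otherwise the process *settles* at a level $y$. The level is $y_{k+1}$ if $f_j>t_k-2\Delta$, and $y_k$ if not. From then on, each step is spent in region $0$ with probability $y$ and in region $j$ otherwise.

Thus the level changes to $y_{k+1}$ slightly before region $k+1$ becomes reachable.

These rules define an MDP on finitely many latent states. Replace each latent state, except the initial one, by $M$ copies in the same region. Each transition picks a copy uniformly. Within each region, give names to the copies by an independent uniformly random bijection. The learner sees only names and regions.

For a stationary policy $\pi$, let $p_k(\pi)$ be the average of $\pi(a_k|s)$ over the non-initial states of region $k$. Call $\pi$ *balanced* if, for every non-initial latent state in a region $k\ge1$, the average over its copies is within $\Delta/4$ of $p_k(\pi)$.

*Step 1: the learner's policies are balanced.* Condition on the secret actions, the learner's random seed, and the copies and names seen before it chooses a policy. This determines the policy. The remaining names are still assigned uniformly, and the number already seen is bounded independently of $M$.

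The names of the unseen copies of a latent state are therefore a sample without replacement from the unseen names of its region. The average of $\pi(a_k|\cdot)$ over all its copies has mean $p_k(\pi)+O(1/M)$ and variance $O(1/M)$. By Chebyshev's inequality and a union bound, for large enough $M$ the policies $\pi_1,\dots,\pi_{n+1}$ are all balanced with probability at least $1-\eta/3$. This choice of $M$ does not depend on the learner.

*Step 2: scores concentrate.* Call a run of $\pi$ *typical* if $|f_j-p_j(\pi)|<\Delta$ for every completed test. Under a balanced policy, the action proposed at each non-initial step of test $j$ is correct with conditional probability within $\Delta/4$ of $p_j(\pi)$. The initial step and the override together change a score by at most $2/L\le\Delta/4$.

By the Azuma–Hoeffding inequality and (4), the run is atypical with probability at most $2Ke^{-L\Delta^2/2}\le\eta/(4n)$.

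*Step 3: performance of a balanced policy.* Suppose that a typical run settles in region $j$ at level $y$. Then $f_j\le t_K$, so its mean reward per step afterwards lies in $[y,\,y+t_K+2\Delta]\subseteq[y,\,y+\eta/2]$. The first $KL$ steps carry discounted weight at most $\eta/4$, and atypical runs have probability at most $\eta/4$. This yields two facts.

(A) If $p_k(\pi)\le\Delta$ for some $k$, then $J^\pi\le\max_iy_i+\eta$. Indeed, a typical run that completes test $k$ has $f_k<2\Delta\le t_k-2\Delta$. It cannot pass that test, so it settles.

(B) If, in addition, $p_j(\pi)>t_{k-1}-\Delta$ for all $j<k$, then $|J^\pi-y_k|\le\eta$. Indeed, in a typical run the scores of the tests before $k$ exceed $t_{k-1}-2\Delta$, so tests $1,\dots,k-2$ are passed. If the run settles after test $k-1$, its level is $y_k$. Otherwise it takes test $k$, scores below $t_k-2\Delta$, and again settles at level $y_k$.

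*Step 4: first visits.* Let $n_k$ be the first episode that enters region $k$, with $n_k=n+1$ if there is none. Until that entry, the interaction does not depend on $a_k$. Hence $\pi_{n_k}$ is independent of $a_k$, and $\mathbb E\,p_k(\pi_{n_k})=1/|\mathcal A|$. By Markov's inequality, $p_k(\pi_{n_k})\le\Delta$ for all $k$, except with probability at most $K/(|\mathcal A|\Delta)\le\eta/3$.

With probability at least $1-\eta$, these inequalities hold, all policies are balanced, and all $n$ episodes are typical. Suppose also that $J^{\pi_{n+1}}>\max_ky_k+\eta$. Then (A) shows that $n_k\le n$ for every $k$.

Episode $n_k$ reaches test $k$ and is typical, so $p_j(\pi_{n_k})>t_{k-1}-\Delta$ for all $j<k$. By (B), $|J^{\pi_{n_k}}-y_k|\le\eta$. That episode does not pass test $k$, so $n_k<n_{k+1}$ for $k<K$. This proves (ii).

*Step 5: greedy API.* Its policies are deterministic and constant on regions. Let $k\ge1$ be the first region in which the current policy $\pi$ is wrong. Its scores are $1$ before test $k$ and $0$ on test $k$.

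Changing one action moves one score by at most $1/L$. This changes neither the tests passed, nor the level, nor the region in which the run settles. Hence, at every state that $\pi$ visits,
$$q^\pi(s,a)=(1-\gamma)R(s,a)+(\text{a term independent of }a),$$
and the same holds for truncated returns.

In each region $j\in\{1,\dots,k\}$, the mean return of $a_j$ thus exceeds that of every other action by $1/H$. Each of these regions has discounted mass at least $(1-\gamma)L\gamma^{KL}\ge3\eta/(32K)$. By Hoeffding's inequality, $\mathrm{poly}(H,K,1/\eta)$ episodes identify $a_1,\dots,a_k$ with probability at least $1-\eta/K$. The first wrong region therefore advances at every iteration, which proves (iii). ∎

**Remark 2 (The Role of Stationarity).** A policy with memory can protect $J$ cheaply. It tosses a coin at the start, and explores without restraint with probability $\beta$. This costs a factor of about $1/\beta$ in episodes, but gives no protection in the episodes that explore. Theorem 7 shows that the saving disappears once the guarantee must hold after every history. Theorem 10 shows that a stationary policy cannot in general imitate the coin.

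## 7. Discussion and Conclusions

Oscillation is usually attributed to the greedy update. Our results show that some of it is required by the problem, whatever the update. The table summarizes the number of episodes needed.

| Quantity protected up to $\beta$ | Stationary policies | Policies with memory |
|---|---|---|
| Value of every state | Exponential in the number of states (Theorem 9) | $e^{(1-\varepsilon)/\beta}$ up to polynomial factors (Theorems 5 and 7) |
| Performance $J$ | $e^{\Omega(H)}$ under exact aggregation (Theorem 10) | About $1/\beta$ times the unconstrained number (Remark 2) |

The tolerance behaves like a temperature. Crossing a valley of depth $D$ takes about $e^{D/\beta}$ attempts, and Corollary 8 resembles the logarithmic cooling schedule of simulated annealing (Hajek, 1988). Here, however, the lower bound applies to every learner.

The lower bounds are worst-case statements about data collected from the initial distribution, and Theorem 10 needs a very large state space. They do not conflict with the guarantees of Metelli et al. (2021). They show that the coverage and resets used there cannot simply be dropped, and that aggregation does not replace them.

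We have not optimized the polynomial factor in Theorem 5. Finding its correct order, and attaining the optimal exponent with polynomial computation in linear MDPs, remain open.

## Appendix A. Proof of Lemma 3

We use the following consequence of Abbasi-Yadkori et al. (2011, Theorem 2). Let vectors $\phi_i$ of norm at most $1$ be chosen adaptively. Let the responses lie in $[0,1]$ and have conditional means $\phi_i^\top\theta$, with $\|\theta\|_2\le\sqrt d$. With probability at least $1-\delta'$, for all $m$ and all $x$, the ridge estimate $\hat\theta$ from the first $m$ samples satisfies
$$|x^\top(\hat\theta-\theta)|\le\sqrt{x^\top\Lambda^{-1}x}\,\Big(\sqrt d+\sqrt{d\ln(1+m)+2\ln(1/\delta')}\Big). \tag{5}$$

Every probe has $\phi^\top W\phi>2\lambda$, and hence $\phi^\top\Lambda^{-1}\phi>\lambda$. It therefore multiplies $\det\Lambda$ by more than $1+\lambda$. After $m$ probes, $\det\Lambda\le(1+m)^d$. So a phase stores at most $B=O\big((d/\lambda)\ln(2d/\lambda)\big)$ probes. At a known state, every action has $\phi^\top\Lambda^{-1}\phi\le3\lambda$.

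Condition on the history at the start of a phase, which fixes $\pi$. The functions $\mathbf 1_{\mathcal I}$ and $g_\theta$ are then determined by $(W,\vartheta,\theta)$. They belong to a fixed family of size at most $2|\mathcal W||\Theta|^2$. The usual volume bound gives $|\mathcal W|\le(3/\lambda)^{d^2}$ and $|\Theta|\le(12\sqrt d/\xi)^d$.

After a stored probe, the trial policy follows $\pi$ for at least $T$ steps. The conditional mean of the stored return is therefore the truncated action value
$$q_T^\pi=(1-\gamma)R+\gamma Pv_{T-1}^\pi,$$
where $v_{T-1}^\pi$ is the $(T-1)$-step value. This function is linear, with coefficient norm at most $\sqrt d$, and is within $\gamma^T\le\xi/4$ of $q^\pi$.

Apply (5) to the returns and to every function in the family, in each of the first $\Phi$ phases, with $\delta'=\delta/(6\Phi|\mathcal W||\Theta|^2)$. With probability at least $1-\delta/2$, all regression errors at known states are
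$$O\Big(\sqrt{\lambda d^2\ln\big(2d/(\lambda\xi\delta)\big)}\Big).$$
They are at most $\xi/4$ for a suitable $\lambda$ with $1/\lambda=\tilde O(d^2/\xi^2)$. This proves the bound on $\hat Pf$ and the bound on $B$.

Finally, some $\vartheta\in\Theta$ has $|\phi^\top\vartheta-q_T^\pi|\le\xi/4$, so it is within $\xi/2$ of $\tilde q$ at known states. The minimizer in Step 1 does at least as well. Hence $|\hat q-q^\pi|\le\xi/2+\xi/4+\xi/4=\xi$. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

D. P. Bertsekas. Approximate policy iteration: A survey and some new methods. *Journal of Control Theory and Applications*, 9(3):310–335, 2011.

S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

S. R. Eshwar, G. Thoppe, A. Barua, A. Gopalan, and G. Dalal. Monotone and conservative policy iteration beyond the tabular case. arXiv:2506.07134, 2025.

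E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138, 2025.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

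M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

D. Li, R. Huang, C. Shen, and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. *ICML*, 2023.

A. M. Metelli, M. Pirotta, D. Calandriello, and M. Restelli. Safe policy iteration: A monotonically improving approximate policy iteration approach. *Journal of Machine Learning Research*, 22:1–83, 2021.

M. Pirotta, M. Restelli, A. Pecorino, and D. Calandriello. Safe policy iteration. *ICML*, 2013.

J. Schulman, S. Levine, P. Abbeel, M. I. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

N. Wagener, B. Boots, and C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. *ICML*, 2021.

P. Wagner. A reinterpretation of the policy oscillation phenomenon in approximate policy iteration. *NeurIPS*, 2011.

G. Weisz, A. György, T. Kozuno, and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.

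H. Zhang, Y. Cheng, and V. Conitzer. Planning with participation constraints. *AAAI*, 2022.
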